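# The degrees of computational separations in inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case and Kötzing showed that two hierarchies of language learning, both strict for computable learners, collapse when learners may be uncomputable. One counts the grammars between which a learner may vacillate. The other counts the feedback queries used in learning infinite languages. We ask how uncomputable the learners have to be, and we give exact answers.

The feedback hierarchy collapses relative to an oracle $A$ iff $A$ computes a complete extension of Peano arithmetic. The vacillation hierarchy collapses iff $A$ is high. For infinite decidable languages, the feedback hierarchy collapses iff at least one of these two conditions holds. If all conjectures must be decision procedures, it collapses iff $A$ computes a function mapping every infinite computably enumerable set onto $\mathbb N$. Almost every oracle has this last property, but we show that it is strictly stronger than computing a bi-immune set. In each case, an oracle which does not collapse the whole hierarchy leaves all its levels distinct.

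*Keywords:* Inductive inference, Feedback learning, Oracles, PA degrees

## 1. Introduction

In Gold's model of learning [9], a learner reads a *text*, that is, a listing of a computably enumerable (c.e.) language. After each item it guesses a program enumerating the language. It succeeds if its guesses settle on a correct program. When the learner may reread all past data, this criterion is called **TxtGEx**.

Two variations of the model give rise to hierarchies. A *vacillatory* learner may alternate forever among $b$ correct programs, and Case [4] proved that learning power grows strictly with $b$. A *feedback* learner [19,16] sees only its last conjecture and the current datum, but in each step it may ask, for $k$ numbers of its choice, whether they have appeared before. Case, Jain, Lange and Zeugmann [5] proved that learning power grows strictly with $k$, even for classes of infinite c.e. languages. They also proved that one query gives the full power of **TxtGEx** on uniformly decidable classes of infinite languages.

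Case and Kötzing [6] distinguished *topological* separations, which stem from a lack of information, from *computational* ones. They found that both hierarchies are computational. For arbitrary learners vacillation is useless [6, Theorem 4.2], and one feedback query suffices for every learnable class of infinite languages [6, Theorem 4.11]. The restriction to infinite languages is necessary [6, Theorem 4.9].

These separations thus disappear when learners have unlimited computing power. *How much of that power is needed?* We give the learners an oracle $A$, leave languages and conjectures as they are, and determine the oracles for which each hierarchy collapses.

| Hierarchy | Collapses iff | Theorem |
|---|---|---|
| Vacillation | $A$ is high | 4.1 |
| Feedback, infinite languages | $A$ has PA degree | 4.5 |
| Feedback, infinite decidable languages | $A$ is high or has PA degree | 4.6 |
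| Feedback, infinite languages, decision procedures as conjectures | $A$ computes a schedule | 4.8 |

An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. A *schedule* is a function mapping every infinite c.e. set onto $\mathbb N$. Such functions are a tool in [6, Lemma 4.10], and the last row shows that this tool is indispensable. In every row, all other oracles keep all levels distinct.

The following example indicates why PA degrees appear. Arrange the data in rows of three. Let $M$ be the c.e. language which avoids row $n$ unless the $n$th program halts on input $n$ with a value $j<3$. In that case, $M$ contains the two elements of the row other than the $j$th. Consider $M$ together with all languages obtained from $M$ by adding one full row. With two queries, a learner notices a full row when its last element arrives. A learner with one query which has settled on $M$ must abandon $M$ on the evidence of at most two elements of the row. An element it leaves out cannot be the $j$th, since otherwise its evidence would lie within $M$. So the learner computes, for each $n$, a value below $3$ which the $n$th program does not output on $n$. This ability characterizes the PA degrees. Theorem 4.5 shows that the same ability lets one query replace the entire memory of *any* learner of infinite languages.

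It follows that the two collapses in [6] have independent causes: either can be brought about without the other (Corollary 4.10). We also study the degrees of schedules. The two-valued analogue of a schedule is a bi-immune set [10], and Theorem 4.11 shows that bi-immunity is not enough.

Learning with oracles has been studied extensively, mostly by comparing the power of different oracles under one criterion [1,8,15]. The closest result we know is by Stephan and Terwijn [18]: a high oracle is necessary and sufficient for universal learning from a text together with a bound on the size of a grammar. Our short Theorem 4.1 is in the same spirit and serves for comparison. Our main results are those on feedback. The hierarchy for infinite languages in [5] and the collapse in [6] are the two extreme cases of Theorem 4.5.

## 2. Mathematical preliminaries

For background on computability theory we refer to [7]. We fix an acceptable numbering $\varphi$ and a computable bijective coding $\langle\cdots\rangle$ of tuples of each length. We write $W_e$ for the domain of $\varphi_e$, and $W_{e,t}$ for its finite part enumerated in $t$ steps. If $\varphi_e$ is total and $\{0,1\}$-valued, then $e$ is a *C-index* for $C_e=\{x\mid\varphi_e(x)=1\}$. By *padding*, finite information can be stored in a program without changing the function it computes. An oracle $A$ is *high* if $\emptyset''\le_T A'$.

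A *language* is a c.e. subset of $\mathbb N$. The *content* of a sequence of numbers and pause symbols $\#$ is the set of numbers in it. A *text for* $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its initial segment of length $n$. A finite sequence is *over* $L$ if its content is a subset of $L$.

A function $f:\mathbb N\to\mathbb N$ is a *schedule* if $f(R)=\mathbb N$ for every infinite c.e. set $R$. It is enough to check this for decidable $R$, as every infinite c.e. set has an infinite decidable subset. A schedule takes each value infinitely often on each infinite language.

### 2.1. Learning criteria

A **G**-learner maps finite sequences to conjectures. An $\mathbf{Fb}_k$-learner starts with an initial conjecture. From its last conjecture and the current datum it computes a set of at most $k$ *queries*. It is told which of them occurred earlier in the text, and then computes its next conjecture. For either kind of learner $h$, we write $h^*(\sigma)$ for the conjecture after reading $\sigma$. To learn $L$, the function $h^*$ must be defined on all sequences over $L$.

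Let $a\in\mathbb N\cup\{*\}$ and $b\in\{1,2,\dots\}\cup\{*\}$, where $*$ stands for "finitely many". A learner $\mathbf{Fex}^a_b$-learns $L$ if, on every text for $L$, its conjectures eventually stay within a set of at most $b$ indices $e$, each with $W_e$ differing from $L$ in at most $a$ places. We write $\mathbf{Ex}^a$ for $\mathbf{Fex}^a_1$ and omit $a=0$. A learner **CEx**-learns $L$ if, on every text for $L$, all its conjectures are C-indices and they converge to a C-index for $L$. This is the criterion $\mathbf{CIndEx}_C$ of [2].

For a criterion $I$, such as $\mathbf{TxtFb}_k\mathbf{Ex}$, let $I[A]$ be the collection of classes $I$-learnable by a partial $A$-computable learner. We write $I$ for $I[\emptyset]$. The classes learnable by arbitrary learners, denoted $\mathfrak R I$ in [6], form the union of all $I[A]$. An inclusion holds *on infinite languages* if it holds for classes consisting of infinite languages only, and similarly for infinite decidable languages.

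We may assume that **G**-learners are total. Indeed, on input $\sigma$ one can run the given learner for $|\sigma|$ steps on each prefix and use the longest prefix on which it halts, with a fixed C-index as default.

## 3. Locking sequences and degrees

We state here the known results on which our main proofs rely. A sequence $\sigma$ over $L$ is *stabilizing* for $h$ on $L$ if $h^*(\sigma\tau)=h^*(\sigma)$ for all $\tau$ over $L$. If $h$ learns $L$, the conjecture on such a sequence is correct in the sense of the criterion.

**Theorem 3.1.** (See [3,4].) *If $h$ $\mathbf{Ex}^*$-learns or $\mathbf{CEx}$-learns $L$, then every sequence over $L$ extends to a stabilizing sequence for $h$ on $L$. If $h$ $\mathbf{Fex}^*_b$-learns $L$, with $b\in\mathbb N$, then there are a sequence $\sigma$ over $L$ and a set $E$ with $|E|\le b$ such that $h^*(\sigma\tau)\in E$ for all $\tau$ over $L$.*

**Theorem 3.2.** (See [12,13].) *For each $m\ge2$, the following are equivalent.*

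1. *$A$ has PA degree.*
2. *$A$ computes a member of every nonempty, computably bounded $\Pi^0_1$ class of functions.*
3. *$A$ computes a function $d:\mathbb N\to\{0,\dots,m-1\}$ with $d(n)\ne\varphi_n(n)$ whenever $\varphi_n(n)$ is defined.*

**Theorem 3.3.** (See [11].) *Some uniformly $A$-computable sequence of sets includes all decidable sets iff $A$ is high or has PA degree.*

## 4. Collapsing oracles

We begin with vacillation, continue with the three versions of feedback learning, and end with the degrees of schedules.

### 4.1. Fex learning

**Theorem 4.1.** *Let $a\in\mathbb N\cup\{*\}$ and let $b\ge1$ be an integer. The following are equivalent.*

1. *$A$ is high.*
2. $\mathbf{TxtGFex}^a_*[A]=\mathbf{TxtGEx}^a[A]$.
3. $\mathbf{TxtGFex}_{b+1}\subseteq\mathbf{TxtGFex}^*_b[A]$.

**Proof.** The implication (2) ⇒ (3) is immediate.

For (1) ⇒ (2), let $h$ be a total $A$-computable $\mathbf{Fex}^a_*$-learner. The relation "$W_i$ and $W_j$ agree on all numbers $\ge w$" is $\Pi^0_2$. As $A$ is high, it is the limit of an $A$-computable approximation. On input $T[n]$, find the least $\langle t,w\rangle$ with $t\le n$ such that, according to the $n$th approximation, $W_{h(T[t])}$ and $W_{h(T[u])}$ agree from $w$ on whenever $t<u\le n$. Output the index given by the s-m-n theorem for
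$$\{x\in W_{h(T[t])}\mid x\ge w\}\cup\{x\in\operatorname{content}(T[n])\mid x<w\}.$$

Let $T$ be a text for a language learned by $h$. Then $h$ makes only finitely many distinct conjectures on $T$, and some pair $\langle t,w\rangle$ truly has the agreement property for all $u>t$. Our choice converges to the least such pair. The final conjecture is correct below $w$, and from $w$ on it agrees with a conjecture having at most $a$ errors.

For (3) ⇒ (1), consider the class of all languages
$$N_{e,0}=\{\langle e,x,y\rangle\mid x,y\in\mathbb N\},\qquad N_{e,r}=\{\langle e,x,y\rangle\mid x<|W_e|+r,\ y\in\mathbb N\}\quad(1\le r\le b).$$
Indices $p(e,r)$ for them can be computed. Suppose $n$ items have been read and $x$ is the largest middle component seen. Conjecture $p(e,r)$ if $x+1=|W_{e,n}|+r$ for some $r$ with $1\le r\le b$, and $p(e,0)$ otherwise. If $W_e$ is finite, this converges correctly. If $W_e$ is infinite, all $b+1$ indices are correct. So the class is in $\mathbf{TxtGFex}_{b+1}$.

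Let a total $A$-computable $h$ $\mathbf{Fex}^*_b$-learn this class. Using $A'$, find $\sigma$ and $E$ as in Theorem 3.1 for $N_{e,0}$. Let $u$ exceed all middle components in $\sigma$. Suppose $W_e$ is finite and $|W_e|\ge u$. Then $\sigma$ extends to a text for each of the $b+1$ languages $N_{e,r}\subseteq N_{e,0}$. Any two of these differ infinitely, so $|E|\ge b+1$, a contradiction. Hence $W_e$ is infinite iff $|W_e|\ge u$, which $A'$ can decide. Thus $\emptyset''\le_T A'$. □

### 4.2. Feedback learning

All our one-query learners come from one lemma. A *test* is a triple $(D,X,p)$ consisting of a finite set, a set and a conjecture. A language $L$ *passes* it if $D\subseteq L$ and $X\cap L=\emptyset$.

A sequence of tests $(D_i,X_i,p_i)$ is *$A$-effective* if $D_i$ and $p_i$ are $A$-computable from $i$ and the $X_i$ are uniformly c.e. in $A$. It is *adequate* for a class $\mathcal L$ if every $L\in\mathcal L$ passes some test, and $p_i$ is correct for $L$ whenever $L$ passes test $i$. Correctness refers to $W$-indices or C-indices, as appropriate.

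The proof of the lemma uses two ideas from [6, Theorem 4.11]: a schedule turns data into queries, and a learner which changes its conjecture anyway can spend several steps on queries.

**Lemma 4.2.** *Suppose $A$ computes a schedule, and $\mathcal L$ is a class of infinite languages with an adequate $A$-effective sequence of tests. Then some $A$-computable $\mathbf{Fb}_1$-learner converges correctly on every text for every $L\in\mathcal L$. Each of its conjectures on such a text is a padded version of a fixed C-index or of some $p_i$ with $D_i\subseteq L$.*

**Proof.** Let $f$ be the schedule, and let $X_{i,t}$ be the part of $X_i$ enumerated in $t$ steps. The learner stores its state by padding and works in rounds $t=1,2,\dots$.

Round $t$ starts with $t$ steps in which the learner queries $0,\dots,t-1$ and conjectures a fixed C-index. Let $E_t$ be the set of queries answered positively. Call $i<t$ *eligible* if $D_i\subseteq E_t$ and $X_{i,t}\cap E_t=\emptyset$. If no $i$ is eligible, round $t+1$ begins.

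Otherwise the learner *waits* on the least eligible $i$ and conjectures $p_i$. While waiting it ignores pauses, and on a datum $z$ it queries $f(z)$. If the answer is positive and $f(z)\in X_{i,z}$, then round $t+1$ begins. In all other cases the state is unchanged.

Fix a text for $L\in\mathcal L$. If the learner waits on a test which $L$ passes, it waits forever and is correct. Suppose it waits on a test $i$ which $L$ fails. As $D_i\subseteq E_t\subseteq L$, there is $y\in X_i\cap L$. Infinitely many $z\in L$ satisfy $f(z)=y$ and $y\in X_{i,z}$. One of them appears after $y$ has appeared and after the waiting began, so the round ends.

It remains to exclude infinitely many rounds. In that case, each $y\in L$ belongs to $E_t$ for all large $t$. Hence, for all large $t$, the least test passed by $L$ is the least eligible one. The learner then waits forever, a contradiction. □

The next lemma is a relativized form of [6, Lemma 4.10].

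**Lemma 4.3.** *If $A$ is high or has PA degree, then $A$ computes a schedule.*

**Proof.** Let $(R_i)$ be as in Theorem 3.3. For $z=0,1,\dots$, take the least unused pair $\langle i,v\rangle\le z$ with $z\in R_i$, declare it used, and set $f(z)=v$. If there is none, set $f(z)=0$. If $R_i$ is infinite, then each pair $\langle i,v\rangle$ is eventually used, since only finitely many pairs take precedence over it. □

We now prepare the lower bounds. As in [5,6], we present more possibilities than the learner has queries. Here, however, a computation determines which possibility matters.

Fix $k\ge1$ and let $m=k+2$. Let $(\psi_e)$ be a uniformly partial computable sequence of functions with values below $m$. Write $a(e,n,t,j,r)=\langle e,n,t,j,r\rangle$, and call each set $\{a(e,n,t,j,r)\mid j<m\}$ a *row*. Define
$$M_e=\{a(e,n,t,j,r)\mid n,t,r\in\mathbb N,\ j<m,\ \psi_e(n)\text{ is defined and }\psi_e(n)\ne j\}.$$
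Let $M_e^t$ be the finite part of $M_e$ enumerated in $t$ steps, and put
$$M_{e,n,t}=M_e^t\cup\{a(e,n,t,j,r)\mid j<m,\ r\in\mathbb N\}.$$
The languages $M_{e,n,t}$ are infinite and uniformly decidable.

**Lemma 4.4.**

1. *The class of all $M_e$ and all $M_{e,n,t}$ is in $\mathbf{TxtFb}_{k+1}\mathbf{Ex}$.*
2. *Fix $e$. Suppose an $A$-computable $\mathbf{Fb}_k$-learner $h$ $\mathbf{Ex}^*$-learns all $M_{e,n,t}$ and has a stabilizing sequence on $M_e$. Then $A$ computes a function $d$ with values below $m$ such that $d(n)\ne\psi_e(n)$ whenever $\psi_e(n)$ is defined.*

**Proof.** For (1), start with a conjecture for $\emptyset$. On datum $a(e,n,t,j,r)$, query the other $k+1$ members of its row. If all have appeared, conjecture $M_{e,n,t}$ from then on. Until this happens, conjecture $M_e$. The language $M_e$ contains no full row, and the full rows in $M_{e,n,t}$ are exactly those with parameters $e,n,t$. A full row is detected when its last member first appears, so the learner succeeds.

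For (2), let $\sigma$ be stabilizing on $M_e$, and fix $t$ with $\operatorname{content}(\sigma)\subseteq M_e^t$. For distinct $n$, the languages $M_{e,n,t}$ differ infinitely. So $h^*(\sigma)$ describes a finite variant of at most one of them. If there is such an exceptional $n$, we hard-code a suitable value $d(n)$.

For every other $n$, there is a sequence $\rho u$ over $M_{e,n,t}$, with last item $u$, such that
$$h^*(\sigma)=h^*(\sigma\rho)\ne h^*(\sigma\rho u).$$
We can find one using $A$. Let $Q$ consist of $u$, unless $u=\#$, and of the queries answered positively in the last step. Then $Q\subseteq M_{e,n,t}$ and $|Q|\le k+1<m$. Let $d(n)$ be the least $j<m$ such that $Q$ has no element of the form $a(e,n,t,j,r)$.

Suppose $d(n)=\psi_e(n)$. Then $Q\subseteq M_e$. Obtain $\rho'$ from $\rho$ by replacing each number outside $M_e$ with $\#$. The sequence $\rho'u$ is over $M_e$, so
$$h^*(\sigma\rho')=h^*(\sigma\rho'u)=h^*(\sigma).$$
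In the last steps of $\sigma\rho u$ and $\sigma\rho'u$, the learner has the same conjecture and datum, and therefore asks the same queries. Negative answers stay negative because data were only removed. Positive answers stay positive because $Q\subseteq M_e$. Hence $h^*(\sigma\rho'u)=h^*(\sigma\rho u)\ne h^*(\sigma)$, a contradiction. □

For the next two proofs, let $\psi(n)=\varphi_n(n)$ if this value is defined and below $m$, and let $\psi(n)$ be undefined otherwise.

**Theorem 4.5.** *For each $k\ge1$, the following are equivalent.*

1. *$A$ has PA degree.*
2. *$\mathbf{TxtGEx}[A]=\mathbf{TxtFb}_1\mathbf{Ex}[A]$ on infinite languages.*
3. *$\mathbf{TxtFb}_{k+1}\mathbf{Ex}\subseteq\mathbf{TxtFb}_k\mathbf{Ex}^*[A]$ on infinite languages.*

**Proof.** Since **G**-learners can simulate feedback learners, (2) implies (3).

For (3) ⇒ (1), take $\psi_e=\psi$ for all $e$. The class consisting of $M_0$ and all $M_{0,n,t}$ contains only infinite languages. By (3) and Lemma 4.4(1), an $A$-computable $\mathbf{Fb}_k$-learner $\mathbf{Ex}^*$-learns it. This learner has a stabilizing sequence on $M_0$. Lemma 4.4(2) and Theorem 3.2 give (1).

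For (1) ⇒ (2), consider the functions $s$ which assign to each index $e$ and nonempty finite set $F$ an element $s(e,F)\in F$ such that
$$\forall t:\ s(e,F)\in W_{e,t}\ \Rightarrow\ F\subseteq W_{e,t}.$$
They form a computably bounded $\Pi^0_1$ class. The class is nonempty: choose an element of $F$ outside $W_e$ if there is one, and otherwise an element enumerated last. So $A$ computes such an $s$. Note that $F\not\subseteq W_e$ implies $s(e,F)\notin W_e$.

Let $h$ be a total $A$-computable **TxtGEx**-learner for a class $\mathcal L$ of infinite languages. For each $\sigma$, take the test $(\operatorname{content}(\sigma),X_\sigma,h(\sigma))$, where
$$X_\sigma=\{s(h(\sigma),\operatorname{content}(\tau))\mid \operatorname{content}(\tau)\ne\emptyset,\ h(\sigma\tau)\ne h(\sigma)\}.$$
These tests form an $A$-effective sequence.

If $L\in\mathcal L$ passes the test for $\sigma$, then $h(\sigma\tau)=h(\sigma)$ for all $\tau$ over $L$ with nonempty content. So $h$ converges to $h(\sigma)$ on a text for $L$, and $h(\sigma)$ is correct.

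Conversely, let $\sigma$ be stabilizing on $L$. Then $W_{h(\sigma)}=L$, and every $\tau$ with $h(\sigma\tau)\ne h(\sigma)$ contains a number outside $L$. The function $s$ selects such a number, so $L$ passes the test for $\sigma$. The tests are thus adequate, and Lemmas 4.2 and 4.3 give (2). □

The class used for (3) ⇒ (1) is a uniformly decidable class with one c.e. language added. By [5], no oracle is needed without that language. Also, the proof of Lemma 4.4(2) applies unchanged to learners which ask their $k$ queries adaptively and, since $|\rho'|=|\rho|$, to learners with an iteration counter.

If all languages are decidable, though not necessarily uniformly, a second kind of oracle becomes sufficient.

**Theorem 4.6.** *For each $k\ge1$, the following are equivalent.*

1. *$A$ is high or has PA degree.*
2. *$\mathbf{TxtGEx}[A]=\mathbf{TxtFb}_1\mathbf{Ex}[A]$ on infinite decidable languages.*
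3. *$\mathbf{TxtFb}_{k+1}\mathbf{Ex}\subseteq\mathbf{TxtFb}_k\mathbf{Ex}^*[A]$ on infinite decidable languages.*

**Proof.** Again (2) implies (3).

For (1) ⇒ (2), let $(R_i)$ be as in Theorem 3.3, and let $h$ be a total $A$-computable **TxtGEx**-learner for the class. For each pair $(\sigma,i)$, take the test $(\operatorname{content}(\sigma),X_{\sigma,i},h(\sigma))$. Here $X_{\sigma,i}=\mathbb N$ if some $\tau$ over $R_i$ has $h(\sigma\tau)\ne h(\sigma)$, and $X_{\sigma,i}=\mathbb N\setminus R_i$ otherwise. These sets are uniformly c.e. in $A$.

If a language $L$ of the class passes this test, then $L\subseteq R_i$ and $\sigma$ is stabilizing on $L$. Conversely, $L$ passes if $\sigma$ is stabilizing on $L$ and $R_i=L$. Lemmas 4.2 and 4.3 apply.

For (3) ⇒ (1), we use a device from Jockusch's proof of Theorem 3.3. To compute $\psi_e(\langle x,n\rangle)$, run $\psi(n)$ and $\varphi_e(x)$ in parallel. Output $\psi(n)$ if it halts strictly first, and $0$ if $\varphi_e(x)$ halts no later. If $\varphi_e$ is total, then $\psi_e$ is total, so $M_e$ is infinite and decidable. If $\varphi_e(x)$ is undefined, then $n\mapsto\psi_e(\langle x,n\rangle)$ equals $\psi$.

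Let $\mathcal L$ consist of all $M_{e,n,t}$ and of those $M_e$ for which $\varphi_e$ is total. By (3) and Lemma 4.4(1), some $A$-computable $\mathbf{Fb}_k$-learner $h$ $\mathbf{Ex}^*$-learns $\mathcal L$. Suppose $A$ does not have PA degree. Then
$$\varphi_e\text{ is total}\iff h\text{ has a stabilizing sequence on }M_e.$$
The forward direction is Theorem 3.1. For the converse, take $d$ from Lemma 4.4(2). If $\varphi_e(x)$ were undefined, then $n\mapsto d(\langle x,n\rangle)$ would satisfy Theorem 3.2(3).

The function $h^*$ is defined on every sequence over $M_e$, because such a sequence is over $M_{e,0,t}$ for large $t$. So the right side says that there is a $\sigma$ over $M_e$ for which no $\tau$ over $M_e$ yields a different conjecture. This is $\Sigma^0_2$ relative to $A$. Totality is also $\Pi^0_2$, so it is decidable from $A'$, and $A$ is high. □

### 4.3. Feedback learning with decision procedures

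We first show that a schedule with boundedly many values per argument is as good as a schedule. The argument is modelled on the reduction of $m$ to $2$ in Theorem 3.2 (see [12]).

**Lemma 4.7.** *Suppose $A$ computes a function $g$ whose values are sets of at most $k$ numbers, and $\bigcup_{z\in R}g(z)=\mathbb N$ for every infinite decidable $R$. Then $A$ computes a schedule.*

**Proof.** Take such a $g$ with $k$ as small as possible; clearly $k\ge1$. Let $f(z)$ be the first component of $\min g(z)$, read as a pair, or $0$ if $g(z)=\emptyset$. Suppose $f$ omits a value $u$ on an infinite decidable set $\{z_0<z_1<\cdots\}$. Then
$$g'(n)=\{v\mid\langle u,v\rangle\in g(z_n)\}$$
has at most $k-1$ elements. For infinite decidable $S$, the set $\{z_n\mid n\in S\}$ is infinite and decidable, so $\bigcup_{n\in S}g'(n)=\mathbb N$. This contradicts the choice of $k$. Hence $f$ is a schedule. □

**Theorem 4.8.** *For each $k\ge1$, the following are equivalent.*

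1. *$A$ computes a schedule.*
2. *$\mathbf{TxtGCEx}[A]=\mathbf{TxtFb}_1\mathbf{CEx}[A]$ on infinite languages.*
3. *$\mathbf{TxtFb}_{k+1}\mathbf{CEx}\subseteq\mathbf{TxtFb}_k\mathbf{CEx}[A]$ on infinite languages.*

**Proof.** As before, (2) implies (3).

For (1) ⇒ (2), let $h$ be a total $A$-computable **TxtGCEx**-learner for the class. For each $\sigma$, put $e=h(\sigma)$ and take the test $(\operatorname{content}(\sigma),X_\sigma,e)$. Here $X_\sigma=\mathbb N$ if some $\tau$ over $\{x\mid\varphi_e(x)=1\}$ has $h(\sigma\tau)\ne e$, and $X_\sigma=\{x\mid\varphi_e(x)=0\}$ otherwise. If $\sigma$ is over a language $L$ of the class, then $e$ is a C-index, and $L$ passes the test iff $\sigma$ is stabilizing on $L$. Lemma 4.2 gives a **CEx**-learner with one query.

For (3) ⇒ (1), we adapt the class from [6, Theorem 4.9]. Use pairwise distinct, computably decodable data $a(j,x)$, for $j\le k$, and $b(t,z)$. Let $F_t=\{a(j,x)\mid j\le k,\ x<t\}$. The class consists of
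$$L_*=\bigcup_tF_t,\qquad L_t=F_t\cup\{b(t,z)\mid z\in\mathbb N\},$$
and the languages
$$L_{t,j,x}=F_t\cup\{a(j,x)\}\cup\{b(t,z)\mid z<s\text{ or }z=x\text{ or }z\in C_e\},$$
where $j\le k$, $x=\langle e,v,s,r\rangle\ge t$, and $e$ is a C-index for an infinite set. All these languages are infinite, and C-indices for them can be computed from their parameters.

A learner with $k+1$ queries conjectures $L_*$ until a datum $b(t,\cdot)$ reveals $t$, and then conjectures $L_t$. On every datum $b(t,x)$ with $x\ge t$, it queries $a(0,x),\dots,a(k,x)$. Once it knows $t$ and finds some $a(j,x)$ with $x\ge t$, as a datum or through a query, it conjectures $L_{t,j,x}$ forever. This works whichever of $a(j,x)$ and $b(t,x)$ appears first.

By (3), some $A$-computable $\mathbf{Fb}_k$-learner $h$ learns the class. Let $\sigma$ be stabilizing on $L_*$, and choose $t$ with $\operatorname{content}(\sigma)\subseteq F_t$. Choose $\tau$ so that $\sigma\tau$ is stabilizing on $L_t$, and put $q=h^*(\sigma\tau)$. Let $s$ exceed every $z$ for which $b(t,z)$ occurs in $\tau$. For $u\in L_t\cup\{\#\}$, let $Q(u)$ be the set of queries of $h$ on conjecture $q$ and datum $u$. Define
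$$g(z)=\{v\mid Q(b(t,z))\text{ has an element of the form }a(j,\langle e,v,s',r\rangle)\}.$$
Then $g$ is $A$-computable and $|g(z)|\le k$. We show that Lemma 4.7 applies.

Suppose instead that $C_e$ is infinite and $v\notin g(z)$ for all $z\in C_e$. Let $Z$ be the finite set consisting of the queries made while reading $\sigma\tau$ and the members of $Q(u)$ for $u\in F_t\cup\{\#\}\cup\{b(t,z)\mid z<s\}$. Choose $r$ so that $x=\langle e,v,s,r\rangle\ge t$ and no $a(j,x)$ is in $Z$. Then choose $j\le k$ with $a(j,x)\notin Q(b(t,x))$.

Let $T$ be a text for $L_{t,j,x}\setminus\{a(j,x)\}$, which is a subset of $L_t$. On $\sigma\tau T$, the learner converges to $q$ and never queries $a(j,x)$. Moreover $h^*(\sigma\,a(j,x))=h^*(\sigma)$. By induction along $\tau T$, the learner therefore also converges to $q$ on $\sigma\,a(j,x)\,\tau T$. This is a text for $L_{t,j,x}$, whereas $q$ describes $L_t$, a contradiction. □

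### 4.4. The degrees of schedules

A set is *bi-immune* if both it and its complement meet every infinite c.e. set. It is *weakly 1-random* if it belongs to every effectively open class of measure one.

**Proposition 4.9.** *Every weakly 1-random set computes a schedule, and every schedule computes a bi-immune set.*

**Proof.** Let $f_B(z)$ be the least $v\le z$ with $\langle z,v\rangle\in B$, or $0$ if there is none. For $z\ge v$, the events $f_B(z)=v$ are independent and have probability at least $2^{-v-1}$. So, for each infinite c.e. set $R$, the class $\{B\mid v\in f_B(R)\}$ is effectively open and has measure one. For the second statement, take $f^{-1}(0)$. □

It is well known that there are low PA degrees, that there are high c.e. sets not of PA degree, and that almost no set is high or of PA degree (see [7,13]). This gives the following.

**Corollary 4.10.** *Some low oracle collapses the feedback hierarchy on infinite languages and leaves the vacillation hierarchy strict. Some c.e. oracle does the opposite. Almost every oracle leaves both strict, but collapses the hierarchy of Theorem 4.8.*

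In view of Lemma 4.7, one might expect that two values can also be turned into infinitely many. We show that this is false.

**Theorem 4.11.** *There is a bi-immune set which computes no schedule.*

**Proof.** We force with a quantitative, effective variant of the splitting trees used in set theory [17]. The use of minimax duality is in the spirit of Kelley's intersection numbers [14].

Identify sets with elements of $2^{\mathbb N}$. For a binary string $\alpha$, let $[\alpha]$ be its cone of infinite extensions. For $P\subseteq2^{\mathbb N}$, put $P_\alpha=P\cap[\alpha]$, and call $\alpha$ a *node* of $P$ if $P_\alpha\ne\emptyset$.

Call $S\subseteq2^{\mathbb N}$ *$\delta$-balanced* on a finite set $I$ of positions if, under some finitely supported probability distribution on $S$, each position in $I$ takes each bit value with probability at least $\delta$. A *weight* on $I$ is a probability distribution $w$ on $I\times\{0,1\}$, and we write $w(Y)=\sum_{i\in I}w(i,Y(i))$. For nonempty $I$, the minimax theorem for finite games says that $S$ is $\delta$-balanced on $I$ iff for every weight $w$ on $I$ some $Y\in S$ has $w(Y)\ge\delta$.

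A *condition* is a nonempty closed set $P$ with a decidable set of nodes, for which there are *parameters* $\delta,\theta$ as follows:

- $\delta$ is a positive rational;
- $\theta$ is computable and strictly increasing, with $\theta(\ell)>\ell$;
- for every node $\alpha$, the set $P_\alpha$ is $\delta$-balanced on every finite set of positions $\ge\theta(|\alpha|)$.

The whole space is a condition. If $\alpha$ is a node of a condition $P$, then $P_\alpha$ is a condition with parameters $\delta$ and $\ell\mapsto\theta(\ell+|\alpha|)$.

Fix a condition $P$ with parameters $\delta,\theta$. For rational $\varepsilon>0$, call a pair $(U,u)$ *$(\varepsilon,\ell)$-safe* if $u\ge\theta(\ell)$, the set $U$ is a union of cones of strings of length $u$, and $P_\alpha\cap U$ is $\varepsilon$-balanced on $[\theta(|\alpha|),\theta(u))$ for every node $\alpha$ with $|\alpha|\le\ell$. Balance here is the feasibility of a finite rational linear program, so safety is decidable.

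**Claim 1.** *Let $u_0=0$, and let $(U_n,u_n)_{n\ge1}$ be a computable sequence in which each $(U_{n+1},u_{n+1})$ is $(\varepsilon,\theta(u_n))$-safe. Then $P'=P\cap\bigcap_{n\ge1}U_n$ is a condition.*

Put $\ell_n=\theta(u_n)$, so that $u_n<\ell_n<\theta(\ell_n)\le u_{n+1}$. Call a node $\alpha$ of $P$ *$n$-good* if $u_n\le|\alpha|\le\ell_n$ and $[\alpha]\subseteq U_1\cap\dots\cap U_n$. The empty string is $0$-good.

Let $(c_i)$ be either of the sequences $(u_i)$ and $(\ell_i)$. By safety, any $i$-good node of length $c_i$ can be extended at random to an $(i+1)$-good node of length $c_{i+1}$ in such a way that each position in $[\theta(c_i),c_{i+1})$ takes each value with probability at least $\varepsilon$.

Start with an $n$-good node $\beta$ of length $u_n$, extend it to a node of length $c_n$, and iterate this step. The result is a random element of $P'_\beta$. The first choice of $(c_i)$ balances the intervals $[\ell_i,u_{i+1})$ for $i\ge n$, and the second balances the intervals $[\theta(\ell_i),\ell_{i+1})$. Together these cover all positions $\ge\ell_n$. Choosing between the two by a fair coin shows that $P'_\beta$ is $\varepsilon/2$-balanced on every finite set of such positions. (For finite support, keep one representative of each bit pattern on that set.)

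In particular, $P'$ is nonempty, and a string of length $n$ is a node of $P'$ iff it has an $n$-good extension of length $u_n$. This is decidable. So $P'$ is a condition with parameters $\varepsilon/2$ and $n\mapsto\ell_n$, proving Claim 1.

**Claim 2.** *For every Turing functional $\Phi$, there is a condition $P'\subseteq P$ such that $\Phi^Y$ is total either for all $Y\in P'$ or for none.*

If, for some $n$ and some node $\alpha$, the value $\Phi^Y(n)$ is undefined throughout $P_\alpha$, take $P'=P_\alpha$. Otherwise, given $n$ and a node $\alpha$, we can compute a node $\alpha^+$ extending $\alpha$ on which $\Phi$ converges at $n$.

Given $n$ and $\ell$, let $v$ be the maximum of $\theta(|\alpha^+|)$ over the nodes $\alpha$ with $|\alpha|\le\ell$. Let $U$ be the union of the cones $[\alpha^+]$ over all nodes $\alpha$ with $|\alpha|\le\ell$ or $|\alpha|=v$. Let $u$ be the greatest length of these strings $\alpha^+$, so $u\ge v\ge\theta(\ell)$.

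Consider a node $\alpha$ with $|\alpha|\le\ell$. The set $P_\alpha\cap U$ is $\delta$-balanced on $[\theta(|\alpha|),v)$, because every node of length $v$ extends into $P\cap U$. It is $\delta$-balanced on $[v,\theta(u))$, because it contains $P_{\alpha^+}$. Averaging the two distributions shows that $(U,u)$ is $(\delta/2,\ell)$-safe. Doing this successively for $n=0,1,\dots$ and applying Claim 1 proves Claim 2.

**Claim 3.** *If $\Phi^Y$ is total for all $Y\in P$, then there is a condition $P'\subseteq P$ such that $\Phi^Y$ is a schedule for no $Y\in P'$.*

Suppose not. We first note:

(∗) For each node $\gamma$ and value $c$, only finitely many $n$ satisfy $\Phi^Y(n)=c$ for all $Y\in P_\gamma$.

Indeed, these $n$ form a decidable set on which $\Phi^Y$ omits $c+1$ for all $Y\in P_\gamma$.

By compactness, there is a computable $u(n)\ge n$ such that, for $Y\in P$, the computation of $\Phi^Y(n)$ reads only the first $u(n)$ bits. Let $U_{n,c}$ be the union of the cones of those nodes of length $u(n)$ which give a value other than $c$. Put $\varepsilon=\delta/4$, and fix an integer $m\ge4/\delta$.

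We construct nodes $\alpha_0\subseteq\dots\subseteq\alpha_m$ and infinite decidable sets $R_0\supseteq\dots\supseteq R_m$, starting with the empty string and $\mathbb N$. For $c<m$ and $n\in R_{c+1}$, we also obtain a weight $w_{n,c}$ on positions $\ge\theta(|\alpha_{c+1}|)$ such that
$$Y\in P_{\alpha_{c+1}}\text{ and }w_{n,c}(Y)\ge\varepsilon\quad\Longrightarrow\quad\Phi^Y(n)=c.\tag{†}$$

Given $\alpha_c$ and $R_c$, consider the condition $P_{\alpha_c}$ with $\theta_c(\ell)=\theta(\ell+|\alpha_c|)$. Suppose that for every $\ell$ some $n\in R_c$ makes $(U_{n,c},u(n))$ $(\varepsilon,\ell)$-safe for this condition. Then we can compute a sequence as in Claim 1. The numbers $n$ used are distinct, since their values $u(n)$ increase. On the resulting condition, $\Phi^Y$ omits $c$ on an infinite c.e. set, contrary to our supposition.

So there is an $\ell$ for which no $n\in R_c$ works. For every $n\in R_c$ with $n\ge\theta_c(\ell)$, some node $\beta$ of $P_{\alpha_c}$ with $|\beta|\le\ell$ violates the balance requirement. One $\beta$ does so for infinitely many such $n$, and these $n$ form a decidable set $R_{c+1}$. Let $\alpha_{c+1}$ be the longer of $\alpha_c$ and $\beta$.

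For $n\in R_{c+1}$, the set $P_{\alpha_{c+1}}\cap U_{n,c}$ is not $\varepsilon$-balanced on the nonempty interval $[\theta_c(|\beta|),\theta_c(u(n)))$. This interval starts no earlier than $\theta(|\alpha_{c+1}|)$. The minimax theorem gives a weight on it satisfying (†), which completes the construction.

Put $v=\theta(|\alpha_m|)$. Suppose $w_{n,c}$ has mass greater than $1/2$ on positions below $v$. Since $P_{\alpha_{c+1}}$ is $\delta$-balanced on $[\theta(|\alpha_{c+1}|),v)$, some node $\gamma\supseteq\alpha_{c+1}$ of length $v$ collects weight at least $\delta/2$ from these positions alone. By (†), $\Phi^Y(n)=c$ throughout $P_\gamma$. There are only finitely many such $\gamma$ and $c$, so by (∗) this happens for only finitely many $n$.

We can therefore fix $n\in R_m$ such that every $w_{n,c}$ has mass at least $1/2$ on positions $\ge v$. Let $w$ be the average of $w_{n,0},\dots,w_{n,m-1}$. As $P_{\alpha_m}$ is $\delta$-balanced on finite sets of positions $\ge v$, some $Y\in P_{\alpha_m}$ has $w(Y)\ge\delta/2$. But (†) gives $w_{n,c}(Y)<\varepsilon$ for every $c\ne\Phi^Y(n)$, so
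$$w(Y)<\varepsilon+\frac1m\le\frac\delta2.$$
This contradiction proves Claim 3.

Finally, build a decreasing sequence of conditions, starting with $2^{\mathbb N}$ and alternating two kinds of steps. For each Turing functional, apply Claim 2 and, in the total case, Claim 3. For each infinite c.e. set $R$ and each bit $b$, choose $i\in R$ with $i\ge\theta(0)$, where $\theta$ belongs to the current condition $P$. By balance, some node $\alpha$ has $\alpha(i)=b$, and we pass to $P_\alpha$. By compactness, all these conditions have a common element. It is bi-immune and computes no schedule. □

## 5. Conclusion

Computational separations can differ widely in the oracle power needed to remove them. To stop vacillating, a learner has to compare grammars in the limit, which takes a high oracle. To replace its memory by one feedback query, it has to pick a nonmember from any finite set not contained in a given c.e. language, which takes a PA degree. If conjectures are decision procedures, only the scheduling of queries remains, and a random oracle is enough.

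We have placed the degrees computing schedules strictly inside the bi-immune degrees, and have shown that they include the high, PA and weakly 1-random degrees. We leave open whether every diagonally noncomputable function computes a schedule. It would also be interesting to find a natural hierarchy of learning criteria which some oracle collapses to its second level but not to its first.
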